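\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\setlist[enumerate]{topsep=3pt,itemsep=2pt,parsep=0pt,leftmargin=1.7em}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathsf T}
\newcommand{\kl}{\operatorname{kl}}

\title{Cross-Entropy Makes Categorical Temporal-Difference Learning\\
Minimax Optimal with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

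\begin{document}
\maketitle

\begin{abstract}
We analyze one-step categorical temporal-difference (TD) learning on arbitrary state spaces, with arbitrary function classes and without Bellman completeness. Let $H=(1-\gamma)^{-1}$. If a class $\G$ contains the true return law, a single pass of cross-entropy TD updates over $32H^3\varepsilon^{-2}\log(|\G|/\delta)$ on-policy transitions learns that law to root-mean-square $1$-Wasserstein error $\varepsilon$. There is no burn-in, no step size to tune, and no dependence on the number of atoms. For off-policy data, the same holds with a coverage factor $C$ and with $\log(|\G||\W|/\delta)$, where $\W$ is any class containing the rescaled density ratio. Under misspecification, the squared approximation error is multiplied by $O(H)$, which extends the Tsitsiklis--Van Roy bound from subspaces to arbitrary classes. Lower bounds show that the estimation term and this factor are both optimal. Along a Markovian trajectory, the on-policy rate holds for the online prediction error with no mixing assumption. The choice of loss matters. With $m$ linear features, our method runs in polynomial time and needs $\tilde O(mH^3\varepsilon^{-2})$ transitions, whereas the exact worst-case order for least-squares TD is $mH^{7/2}\varepsilon^{-2}$. The squared and Cram\'er losses are therefore suboptimal even for realizable, on-policy, linear policy evaluation.
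\end{abstract}

\section{Introduction}
The statistical theory of distributional TD learning is close to complete for lookup tables. With effective horizon $H=(1-\gamma)^{-1}$, a return law can be learned from about $H^2\varepsilon^{-2}$ transitions per state in the Cram\'er distance and $H^3\varepsilon^{-2}$ in the $1$-Wasserstein distance \citep{rowland2024,peng2024}. Building on \citet{peng2026}, \citet{kaya2026} show that the plain categorical recursion attains these rates under i.i.d.\ and Markovian sampling, and they leave function approximation open. In practice, categorical TD is run with a nonlinear approximator, on replayed off-policy transitions, and with a cross-entropy loss \citep{bellemare2017}. Much less is known in that regime. Nonlinear TD can diverge even on-policy \citep{tsitsiklis1997}, and the usual guarantees for general classes assume completeness, that is, closure of the class under the Bellman operator. With linear features and the Cram\'er loss, the learned mean is that of scalar TD \citep{lyle2019}, so that theory cannot account for the gains observed with classification losses \citep{farebrother2024}.

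We show that the tabular rates survive when the number of states is replaced by the complexity of a class that merely contains the answer, and that the loss is what makes this possible. The argument has three steps. First, we let every candidate function bet against the current prediction, with a payoff determined by the bootstrapped target, and we predict so that no candidate can gain much. Second, we prove that under the cross-entropy payoff the true law gains at least the prediction error at the current state minus $\gamma$ times the error at the next state. This inequality has no remainder: the logarithm of the payoff already accounts for the sampling noise. Third, we sum it against a discounted occupancy measure, or along a trajectory, where it telescopes.

\noindent\textbf{Related work.} Tabular analyses now also cover moment and quantile representations \citep{bringas2026,cheng2026}. For linear categorical TD, \citet{peng2025} give bounds that depend on the smallest eigenvalue of the feature covariance. Optimality results for scalar linear TD \citep{duan2024,li2024} concern classes in which the size of the whitened features is bounded or is a parameter of the rate. For general classes, \citet{wu2023} evaluate return laws under completeness, and \citet{wang2023} and \citet{ayoub2024} show under completeness that logarithmic losses help when costs are small. Our separation is of another kind, since it changes the worst-case horizon exponent. Without completeness, tournaments can select a value function from a finite class \citep{xie2021,liu2025}, and a realizable density ratio suffices to estimate the mean return \citep{uehara2020}. \citet{huang2022} estimate the whole value function under a different dual realizability condition. Some assumption beyond realizability and coverage is needed off-policy \citep{foster2022}. To our knowledge, no earlier result gives the minimax rate for return laws or value functions over general classes without completeness. Appendix~\ref{app:related} credits the tools we use.

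\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove a high-probability oracle inequality for cross-entropy TD with arbitrary function classes and off-policy data (Theorem~\ref{thm:iid}). Its constants are explicit and it holds at every sample size.
\item We obtain the on-policy rate along any Markovian trajectory (Theorem~\ref{thm:traj}).
\item We show that the worst-case horizon exponent of linear least-squares TD is exactly $7/2$, while cross-entropy TD has exponent $3$ with the same data and features (Theorem~\ref{thm:ls}).
\item We prove lower bounds matching the estimation term and the approximation factor (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Categorical policy evaluation with function approximation}\label{sec:iid}
Fix a policy $\pi$ and a discount factor $\gamma\in(0,1)$. They define a Markov reward process on a measurable space $\X$: from $S=s$ the process emits a reward $R\in[0,1]$ and a successor $S'$, which may be dependent. We write $P$ for the kernel of $S'$, $\eta^\pi(s)$ for the law of the discounted return, and $V^\pi(s)$ for its mean. For off-policy evaluation, $\X$ is the set of state-action pairs, and the learner draws the next action from $\pi$. All functions below are measurable.

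In this section the data $(S_t,R_t,S_t')_{t\le T}$ are i.i.d.\ transitions with $S_t\sim\rho$. Errors are averaged over a test distribution $\nu$. Its discounted occupancy $d_\nu:=(1-\gamma)\sum_{k\ge0}\gamma^k\nu P^k$ satisfies
\begin{equation}\label{eq:flow}
d_\nu-\gamma d_\nu P=\nu/H .
\end{equation}
The data are \emph{on-policy} if $\rho=d_\nu$. This includes the classical case in which $\rho=\nu$ is stationary.

\subsection{The categorical backup}
Split $[0,H)$ into $K$ cells $I_j=[(j-1)\Delta,j\Delta)$ of width $\Delta=H/K$. A vector $q\in\R^K$ encodes the function $F_q$ that equals $0$ below $0$, $q_j$ on $I_j$, and $1$ from $H$ on. If $q\in[0,1]^K$ is nondecreasing, $F_q$ is the distribution function of a law on $K+1$ atoms. The mean of $q$ and its projected backup under a reward $r$ are
\begin{equation}
V_q:=H-\Delta\sum_jq_j,\qquad
(\T_rq)_j:=\frac1\Delta\int_{I_j}F_q\Bigl(\frac{x-r}{\gamma}\Bigr)\,dx .
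\end{equation}
This is the usual categorical target \citep{rowland2018} in cumulative coordinates. The categorical fixed point is the unique $p:\X\to[0,1]^K$ with
\begin{equation}\label{eq:fixed}
p(s)=\E[\T_R\,p(S')\mid S=s].
\end{equation}
Let $\ell$ be the Cram\'er distance, that is, the $L^2$ distance between distribution functions. For maps on $\X$, set $\ell_\nu(q,p)^2:=\int\ell(q(s),p(s))^2\,d\nu(s)$, and define $W_{1,\nu}$ in the same way from the $1$-Wasserstein distance. By Cauchy--Schwarz,
\begin{equation}\label{eq:metrics}
\|V_q-V_p\|_{L^2(\nu)}\le W_{1,\nu}(q,p)\le\sqrt H\,\ell_\nu(q,p).
\end{equation}
Here $W_1$ is the $L^1$ distance between distribution functions, so \eqref{eq:metrics} also applies to nonmonotone $q$. Lemma~\ref{lem:backup} shows that $V_p=V^\pi$ and $\ell(p(s),\eta^\pi(s))^2\le\Delta H$. The case $K=1$ is scalar policy evaluation.

\subsection{Cross-entropy TD}
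For each cell $j$ we are given a class $\F_j$ of functions $\X\to[0,1]$, the candidates for $p_j$. We are also given a class $\W$ of functions $\X\to[0,1]$, the candidates for a multiple of the density ratio $d_\nu/\rho$. On-policy we take $\W=\{1\}$.

Cross-entropy TD (CE-TD) holds a prediction $q_t:\X\to[0,1]^K$. On the transition $(S_t,R_t,S'_t)$, with $y:=q_t(S_t)$ and $y':=q_t(S'_t)$, it forms the scaled TD errors
\begin{equation}\label{eq:stake}
a_{t,j}:=\frac{(\T_{R_t}y')_j-y_j}{3+4y_j(1-y_j)}\in\Bigl[-\frac13,\frac13\Bigr].
\end{equation}
Write $\tilde u:=(1+2u)/4$ for the label-smoothed version of $u\in[0,1]$. Then $-4a_{t,j}$ is the derivative in $y_j$ of the binary cross-entropy between the smoothed target and $\tilde y_j$. The Cram\'er loss would give a constant denominator in \eqref{eq:stake}.

The pair $(S_t,a_{t,j})$ is passed to a \emph{forecaster} for cell $j$, which returns the function $q_{t+1,j}$. We drop $j$ in the rest of this subsection. A forecaster has \emph{regret $\Lambda$ against $(\F,\W)$} if, for every sequence of states and of numbers $|a_t|\le1/3$,
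\begin{equation}\label{eq:regret}
\sum_{t=1}^T\log\Bigl(1+a_t\,w(S_t)\bigl(f(S_t)-q_t(S_t)\bigr)\Bigr)\le\Lambda
\qquad\text{for all }f\in\F,\ w\in\W .
\end{equation}

\noindent\textbf{General classes.} Start from the uniform distribution $\omega_1$ on a finite set $\F\times\W$, and let
\begin{equation}\label{eq:mixture}
q_t(s):=\frac{\sum_{f,w}\omega_t(f,w)w(s)f(s)}{\sum_{f,w}\omega_t(f,w)w(s)},\qquad
\omega_{t+1}(f,w):=\omega_t(f,w)\Bigl[1+a_tw(S_t)\bigl(f(S_t)-q_t(S_t)\bigr)\Bigr],
\end{equation}
with $q_t(s):=1/2$ if the denominator vanishes.

\noindent\textbf{Linear classes.} Let $\phi:\X\to\R^m$ satisfy $\|\phi\|_2\le1$, let $\W=\{w\}$, and let $\F$ consist of the functions $\phi^\top u$ with $\|u\|_2\le B$ and values in $[0,1]$. Start from $u_1=0$ and $M_0=B^{-2}I$, and let $q_t$ be $\phi^\top u_t$ clipped to $[0,1]$. With the overshoot $o_t:=\phi(S_t)^\top u_t-q_t(S_t)$, update
\begin{equation}\label{eq:newton}
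g_t:=\frac{a_tw(S_t)\,\mathbf 1\{a_to_t\le0\}}{1+|o_t|}\,\phi(S_t),\qquad
M_t:=M_{t-1}+g_tg_t^\top,\qquad u_{t+1}:=u_t+2M_t^{-1}g_t .
\end{equation}

\begin{proposition}[Forecasters]\label{prop:forecasters}
\leavevmode
\begin{enumerate}
\item The rule \eqref{eq:mixture} has regret $\Lambda=\log(|\F||\W|)$.
\item Run on $[0,1]$-valued supremum-norm $1/T$-covers of $\F$ and $\W$, of sizes $N_\F$ and $N_\W$, it has regret $\Lambda=\log(N_\F N_\W)+1$ against the full classes.
\item The rule \eqref{eq:newton} has regret $\Lambda=m\log(1+TB^2)+1$ and costs $O(m^2)$ operations per update.
\end{enumerate}
\end{proposition}

By part 2, $\Lambda=\tilde O(m)$ for classes that are Lipschitz in $m$ bounded parameters, such as neural networks with bounded weights and inputs. After $T$ updates, CE-TD returns $\hat q(s)$, the vector $T^{-1}\sum_tq_t(s)$ sorted in increasing order.

\subsection{Finite-iteration guarantees}
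Let $\|\cdot\|_1$ denote the total variation norm of a signed measure.

\begin{theorem}[CE-TD under i.i.d.\ sampling]\label{thm:iid}
Suppose that for each $j$ the forecaster has regret $\Lambda$ against $(\F_j,\W)$. Fix a test distribution $\nu$, a constant $C>0$, a weight $w\in\W$, and $f=(f_1,\dots,f_K)$ with $f_j\in\F_j$. For all $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\ell_\nu(\hat q,p)^2\le
\frac{8CH^2\bigl(\Lambda+\log(1/\delta)\bigr)}{T}
+\frac43H\,\ell_{d_\nu}(f,p)^2+3H^2\|Cw\rho-d_\nu\|_1 .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Let $D$ be the binary Kullback--Leibler divergence between smoothed cumulative probabilities, integrated over $[0,H]$. It is equivalent to $\ell^2$, and the backup contracts it by $\gamma$. The payoff $1+4a_{t,j}(f_j-y_j)$ is an average of two likelihood ratios, and Jensen's inequality gives
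\[
\E\Bigl[\Delta\sum_j\log\bigl(1+4a_{t,j}(f_j(S_t)-y_j)\bigr)\Bigm|q_t,\ S_t=s\Bigr]
\ge\bigl[D(p,q_t)-\gamma PD(p,q_t)-D(p,f)\bigr](s).
\]
The regret bound controls the $w$-weighted sum of the left-hand sides. By \eqref{eq:flow}, the first two terms on the right integrate against $d_\nu$ to $H^{-1}\int D(p,q_t)\,d\nu$. The complete argument is in Appendix~\ref{app:upper}.
\end{proof}

\noindent\textbf{Interpretation.} The theorem places no condition on the process, the data distribution, or the classes. The second and third terms of \eqref{eq:main} measure how far the classes are from containing one fixed point and one density ratio, and the third vanishes on-policy. No backup of a candidate has to be representable. The algorithm does not know $\nu$, $C$, or which weight is correct. Because each cell has its own forecaster, $\Lambda$ is the complexity of one cumulative probability and does not grow with $K$.

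\begin{corollary}[Sample complexity for return laws]\label{cor:laws}
Let $\G$ be a class of maps from $\X$ to laws on $[0,H]$, and let $\F_j$ contain the averages over $I_j$ of their distribution functions. Suppose $d_\nu=Cw\rho$ for some $w\in\W$. For each $g\in\G$, with probability at least $1-\delta$,
\[
\ell_\nu(\hat q,\eta^\pi)^2\le
\frac{16CH^2(\Lambda+\log(1/\delta))}{T}+6H\,\ell_{d_\nu}(g,\eta^\pi)^2+\frac{8H^3}{K}.
\]
If $\eta^\pi\in\G$, then $T\ge32CH^2\varepsilon^{-2}(\Lambda+\log(1/\delta))$ and $K\ge16H^3\varepsilon^{-2}$ give $\ell_\nu(\hat q,\eta^\pi)\le\varepsilon$. Multiplying both requirements by $H$ gives $W_{1,\nu}(\hat q,\eta^\pi)\le\varepsilon$.
\end{corollary}

\begin{corollary}[Sample complexity for values]\label{cor:values}
Let $\mathcal V$ be a finite class of functions $\X\to[0,H]$, and take $K=1$ and $\F_1=\{1-V/H:V\in\mathcal V\}$. Suppose $\W$ is finite and $d_\nu=Cw\rho$ for some $w\in\W$. With probability at least $1-\delta$,
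\[
\|V_{\hat q}-V^\pi\|_{L^2(\nu)}^2\le
\frac{8CH^3\log(|\mathcal V||\W|/\delta)}{T}
+\frac43H\min_{V\in\mathcal V}\|V-V^\pi\|_{L^2(d_\nu)}^2 .
\]
\end{corollary}

Table~\ref{tab:compare} lists the closest guarantees. Our errors are averaged over states, as is usual with function approximation, so our results do not imply the supremum-norm bounds of \citet{kaya2026}.

\begin{table}[t]
\centering
\caption{Discounted policy evaluation in the realizable case. Sample sizes are for $1$-Wasserstein error $\varepsilon$.}
\label{tab:compare}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}llYY@{}}
\toprule
Work & Class & Further assumptions & Guarantee\\
\midrule
\citet{kaya2026} & table & every state is sampled & $\tilde O(\rho_{\min}^{-1}H^3\varepsilon^{-2})$, at every state\\
\citet{peng2025} & linear & on-policy data & depends on the feature conditioning\\
\citet{wu2023} & general & completeness and coverage & polynomial, for return laws\\
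\citet{uehara2020} & general & realizable density ratio & polynomial, for the mean return\\
This work & linear & on-policy data & $\tilde O(mH^3\varepsilon^{-2})$\\
This work & general & on-policy data & $32H^3\varepsilon^{-2}\log(|\G|/\delta)$\\
This work & general & realizable density ratio & $32CH^3\varepsilon^{-2}\log(|\G||\W|/\delta)$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Evaluation along a Markovian trajectory}\label{sec:traj}
Now let $S_1,R_1,S_2,\dots$ be one trajectory of the process. We use \eqref{eq:mixture} with $\W=\{1\}$ and $|\F_j|\le N$, and we make the update implicit: in \eqref{eq:stake} we take $y'=q_{t+1}(S_{t+1})$. This is a fixed-point equation for $y'$, given by a $1/12$-contraction of $[0,1]^K$ (Appendix~\ref{app:upper}). The prediction $y_t:=q_t(S_t)$ is made on arrival at $S_t$, before any of the rewards it concerns are seen.

\begin{theorem}[CE-TD under Markovian sampling]\label{thm:traj}
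Fix $f=(f_1,\dots,f_K)$ with $f_j\in\F_j$.
\begin{enumerate}
\item For every process, every law of $S_1$, and every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\,\ell\bigl(y_t,p(S_t)\bigr)^2\le
\frac{8H^2(1+\log N)}{T}+\frac{4H}{3T}\sum_{t=1}^T\E\,\ell\bigl(f(S_t),p(S_t)\bigr)^2 .
\]
\item Suppose $S_1$ has a stationary law $\mu$, and some integer $1\le\tau\le T/2$ satisfies $\sup_s\mathrm{TV}(P^\tau(s,\cdot),\mu)\le1/T$. Let $\hat f_j$ minimize $\sum_t(h(S_t)-y_{t,j})^2$ over $h\in\F_j$. Then, for a universal constant $c_1$,
\[
\E\,\ell_\mu(\hat f,p)^2\le c_1\Bigl[\frac{H(H+\tau)(1+\log N)}{T}+H\,\ell_\mu(f,p)^2\Bigr].
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The implicit update makes the bootstrapped prediction at step $t$ equal to the prediction at step $t+1$. The one-step inequality then telescopes along the path. Mixing is used only in part 2, to pass from the visited states to $\mu$. See Appendix~\ref{app:upper}.
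\end{proof}

Part 1 allows periodic, reducible, and transient chains. In part 2, mixing costs only a constant factor as long as $\tau\le H$.

\section{Suboptimality of the squared and Cram\'er losses}\label{sec:ls}
The denominator in \eqref{eq:stake} varies only between $3$ and $4$, so one might expect it to affect only constants. We show that bootstrapping with the squared loss has a worse horizon exponent.

Let the transitions be i.i.d.\ from a stationary law $\mu$. Let $\phi$ consist of $m$ bounded features whose span contains the constants and $V^\pi$. The empirical fixed point of linear categorical TD with the Cram\'er loss is a prediction $q_j=\phi^\top u_j$ that solves
\begin{equation}\label{eq:ls}
\sum_{t=1}^T\phi(S_t)\bigl[(\T_{R_t}q(S'_t))_j-q_j(S_t)\bigr]=0,\qquad j=1,\dots,K .
\end{equation}
Summing over $j$ and using Lemma~\ref{lem:backup}(2) shows that $V_q$ is the least-squares TD (LSTD) estimate of $V^\pi$. Put $\zeta:=R+\gamma V^\pi(S')-V^\pi(S)$ and
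\[
\Sigma:=\E[\phi(S)\phi(S)^\top],\qquad
A:=\E[\phi(S)(\phi(S)-\gamma\phi(S'))^\top],\qquad
\Gamma:=\E[\zeta^2\phi(S)\phi(S)^\top],
\]
and assume $\Sigma$ is nonsingular. LSTD and averaged TD(0) have asymptotic covariance $A^{-1}\Gamma A^{-\top}$ \citep{polyak1992}. Their asymptotic squared $L^2(\mu)$ error is thus $J/T$, where $J:=\operatorname{tr}(\Sigma A^{-1}\Gamma A^{-\top})$.

\begin{theorem}[The exponent of least-squares TD]\label{thm:ls}
There is a universal constant $c>0$ such that the following hold.
\begin{enumerate}
\item In every such problem, $J\le5mH^{7/2}$.
\item Let $m\ge4$ and $H=L^2$ for an integer $L\ge2$. There is such a problem on a finite state space, with $\|\phi\|_2\le1$, in which $J\ge cmH^{7/2}$ and, for every $K$, each $p_j$ equals $\phi^\top u_j$ for some $\|u_j\|_2^2\le6$. For every $T\ge10^6m^2H^3$, with probability at least $1/20$, every solution of \eqref{eq:ls} satisfies
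\[
\|V_q-V^\pi\|^2_{L^2(\mu)}\ge\frac{cmH^{7/2}}T,\qquad
\ell_\mu(q,p)^2\ge\frac{cmH^{5/2}}T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
In the hard instance, the uncertainty in the return is resolved during bursts of about $\sqrt H$ steps. All but three features are irrelevant, and each of these rises and falls smoothly over a burst. Its restoring force is then only of order $1/H$, while the noise variance on its support is of order $H^{3/2}$, against an average of order $H$. The upper bound shows that the noise cannot be concentrated further. See Appendix~\ref{app:ls}.
\end{proof}

On the same instance, Theorem~\ref{thm:iid} and Proposition~\ref{prop:forecasters}(3) bound the two errors of CE-TD by $O(mH^3\log(T/\delta)/T)$ and $O(mH^2\log(T/\delta)/T)$. For $T$ polynomial in $m$ and $H$, the gain is $\sqrt H$ up to a logarithm.

\section{Minimax lower bounds}\label{sec:lower}
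An estimator is any randomized function of $T$ i.i.d.\ transitions. It may know the classes, $\rho$, $\nu$, and the density ratio.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $\gamma\ge1/2$, $C\ge1$, and $n,T\ge1$. There are $2^n$ processes on $2n+1$ states, with common $\rho$, $\nu$, and $w:\X\to[0,1]$ satisfying $d_\nu=Cw\rho$, such that every estimator has, on one of them,
\[
\E\|\hat V-V^\pi\|_{L^2(\nu)}^2\ge\frac1{9216}\min\Bigl\{H^2,\frac{CH^3n}{T}\Bigr\}.
\]
\item Let $H\ge576$ and $T\ge1$. There are a finite $\X$, a law $\mu$, and a class $\mathcal V$ of two functions with the following property. For every estimator there is a process with stationary law $\rho=\mu$ and $\min_{V\in\mathcal V}\|V-V^\pi\|^2_{L^2(\mu)}\le H$ on which $\|\hat V-V^\pi\|^2_{L^2(\mu)}\ge H^2/576$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
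Part 1 applies Assouad's method to $n$ two-state chains. In part 2, isolated transitions cannot tell whether all states occasionally switch between two groups or a few states switch at every step. See Appendix~\ref{app:lower}.
\end{proof}

The family in part 1 is realized by a class of size $2^n$, and also by $2n+1$ linear features. By \eqref{eq:metrics}, the sample sizes in Corollary~\ref{cor:laws} therefore have the optimal joint dependence on $C$, $H$, $\varepsilon$, and $\log|\G|$. For linear classes they are optimal up to a logarithm. Part 2 shows that the factor $H$ in Corollary~\ref{cor:values} cannot be reduced by more than a constant, at any sample size.

\section{Conclusion}
One-step bootstrapping with a cross-entropy loss attains the tabular minimax rates with general function classes and no completeness, while bootstrapping with the squared loss misses them even for linear classes. Our efficient implementation covers linear classes with a known weight. For general classes, each update of \eqref{eq:mixture} takes time proportional to the size of the cover, so that result is statistical, and it makes no claim about gradient training of a single network. We do not treat control.

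\appendix

\section{Properties of the categorical backup}\label{app:backup}

\begin{lemma}[Backup]\label{lem:backup}
Let $r\in[0,1]$.
\begin{enumerate}
\item If $\psi:[0,1]^2\to[0,\infty)$ is jointly convex and vanishes on the diagonal, then for $q,q'\in[0,1]^K$,
\[
\sum_j\psi\bigl((\T_rq)_j,(\T_rq')_j\bigr)\le\gamma\sum_j\psi(q_j,q'_j).
\]
\item The map $\T_r$ is nonexpansive in the maximum norm, and $V_{\T_rq}=r+\gamma V_q$ for $q\in\R^K$.
\item Equation \eqref{eq:fixed} has a unique solution $p:\X\to[0,1]^K$. Each $p(s)$ is nondecreasing, $V_p=V^\pi$, and $\ell(p(s),\eta^\pi(s))^2\le\Delta H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $r+\gamma H\le H$, the interval $r+\gamma[0,H]$ lies in $[0,H]$. For the first statement, Jensen's inequality on each cell bounds $\Delta$ times the left-hand side by
\[
\int_0^H\psi\Bigl(F_q\bigl(\tfrac{x-r}\gamma\bigr),F_{q'}\bigl(\tfrac{x-r}\gamma\bigr)\Bigr)dx
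=\gamma\int_0^H\psi(F_q,F_{q'})\,dx ,
\]
where we used that $F_q=F_{q'}$ outside $[0,H)$. For the second statement, each coordinate of $\T_rq$ is an average of coordinates of $q$ and of constants, and $V_{\T_rq}=\int_0^H(1-F_q(\frac{x-r}\gamma))\,dx=r+\gamma V_q$.

For the third statement, the choice $\psi(u,v)=|u-v|$ shows that the right-hand side of \eqref{eq:fixed} is a $\gamma$-contraction for $\sup_s\|\cdot\|_1$. It preserves monotonicity, so its fixed point is nondecreasing. By the second statement, $V_p$ solves the Bellman equation. The bias bound is that of \citet{rowland2018}, and we recall the argument. Let $\Pi$ be cell averaging, an orthogonal projection in $L^2[0,H]$. Let $F^\pi_s$ be the distribution function of $\eta^\pi(s)$, which satisfies $F^\pi_s(x)=\E[F^\pi_{S'}((x-R)/\gamma)\mid S=s]$, and let $b:=\sup_s\ell(p(s),\eta^\pi(s))^2$. Then
\[
\ell(p(s),\eta^\pi(s))^2=\|F_{p(s)}-\Pi F^\pi_s\|_2^2+\|\Pi F^\pi_s-F^\pi_s\|_2^2\le\gamma b+\Delta .
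\]
The first term is bounded by Jensen's inequality and the change of variables above. The second is bounded because the oscillations of $F_s^\pi$ on the cells sum to at most one. Hence $b\le\Delta H$.
\end{proof}

Let $\kl(u,v):=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$, and for $q,q'\in[0,1]^K$ define
\[
D(q,q'):=\Delta\sum_j\kl(\tilde q_j,\tilde q'_j).
\]
On $[1/4,3/4]$, the second derivative of $\kl(\cdot,v)$ lies in $[4,16/3]$, and $\tilde u-\tilde v=(u-v)/2$. Also, $\kl$ is jointly convex. Taylor's theorem and Lemma~\ref{lem:backup}(1) therefore give
\begin{equation}\label{eq:D}
\tfrac12\ell(q,q')^2\le D(q,q')\le\tfrac23\ell(q,q')^2\le\tfrac23H,\qquad
D(\T_rq,\T_rq')\le\gamma D(q,q').
\end{equation}

\section{Forecaster details}\label{app:forecasters}

\begin{proof}[Proof of Proposition~\ref{prop:forecasters}]
The definition of $q_t$ in \eqref{eq:mixture} gives $\sum_{f,w}\omega_t(f,w)w(s)(f(s)-q_t(s))=0$ at every $s$. Each multiplier is at least $2/3$, so $\omega_{t+1}$ is again a probability vector. The left-hand side of \eqref{eq:regret} equals $\log(\omega_{T+1}(f,w)/\omega_1(f,w))\le\log(|\F||\W|)$.

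For the second statement, replacing $f$ and $w$ by their nearest cover elements changes $w(f-q_t)$ by at most $2/T$. The function $u\mapsto\log(1+a_tu)$ is $1/2$-Lipschitz on $[-1,1]$, so the sum changes by at most one.

For the third statement, fix $f=\phi^\top u\in\F$ and put
\[
x_t:=a_tw(S_t)\bigl(f(S_t)-q_t(S_t)\bigr),\qquad z_t:=g_t^\top(u-u_t).
\]
We claim that $x_t\le z_t$ and $|z_t|\le1/3$. If $o_t=0$, then $z_t=x_t$. Otherwise $q_t(S_t)$ is an endpoint of $[0,1]$, so $f(S_t)-q_t(S_t)$ is zero or has the sign opposite to $o_t$. If $a_to_t>0$, then $x_t\le0=z_t$. If $a_to_t\le0$, then, with $e:=|f(S_t)-q_t(S_t)|\le1$,
\[
x_t=|a_t|w(S_t)\,e\le|a_t|w(S_t)\frac{e+|o_t|}{1+|o_t|}=z_t\le\frac13 .
\]
This proves the claim. It follows that $\log(1+x_t)\le\log(1+z_t)\le z_t-z_t^2/4$. Expanding \eqref{eq:newton},
\[
\|u_{t+1}-u\|_{M_t}^2=\|u_t-u\|^2_{M_{t-1}}+z_t^2-4z_t+4g_t^\top M_t^{-1}g_t .
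\]
Moreover, $g_t^\top M_t^{-1}g_t=1-\det M_{t-1}/\det M_t\le\log(\det M_t/\det M_{t-1})$. Summing over $t$,
\[
\sum_t\log(1+x_t)\le\tfrac14\|u\|_{M_0}^2+\log\frac{\det M_T}{\det M_0}\le\tfrac14+m\log(1+TB^2).
\]
The inverse $M_t^{-1}$ is maintained by rank-one updates.
\end{proof}

\section{Analysis of cross-entropy TD}\label{app:upper}

\subsection{The one-step inequality}

\begin{lemma}[One step]\label{lem:step}
Fix $s\in\X$ and $y,h\in[0,1]^K$. Let $(R,S')$ be a transition from $s$, and let $y'$ be any random vector in $[0,1]^K$, possibly dependent on $(R,S')$. Define $a_j$ by \eqref{eq:stake} and let $X_j:=1+4a_j(h_j-y_j)$. Then $0<X_j\le7/3$, and
\begin{equation}\label{eq:step}
\E\Bigl[\Delta\sum_j\log X_j\Bigr]\ge D(p(s),y)-D(p(s),h)-\gamma\,\E D(p(S'),y').
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. Let $u:=\tilde y_j$ and $v:=\tilde h_j$. Let $b$ and $b^*$ be the smoothed versions of $(\T_Ry')_j$ and $(\T_Rp(S'))_j$. Since $16u(1-u)=3+4y_j(1-y_j)$,
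\[
X_j=1+\frac{(v-u)(b-u)}{u(1-u)}=b\,\frac vu+(1-b)\,\frac{1-v}{1-u}.
\]
The last expression is positive, and $|a_j|\le1/3$ gives $X_j\le7/3$. We write that expression as an average with weights $b^*$ and $1-b^*$. By concavity of the logarithm,
\begin{align*}
\log X_j&\ge b^*\log\frac{bv}{b^*u}+(1-b^*)\log\frac{(1-b)(1-v)}{(1-b^*)(1-u)}\\
&=b^*\log\frac vu+(1-b^*)\log\frac{1-v}{1-u}-\kl(b^*,b).
\end{align*}
The first two terms are affine in $b^*$ with deterministic coefficients, and $\E b^*=\tilde p_j(s)$ by \eqref{eq:fixed}. Their expectation is therefore $\kl(\tilde p_j(s),u)-\kl(\tilde p_j(s),v)$. Now multiply by $\Delta$ and sum over $j$. The terms $\kl(b^*,b)$ add up to $D(\T_Rp(S'),\T_Ry')$, which is at most $\gamma D(p(S'),y')$ by \eqref{eq:D}.
\end{proof}

We also need an elementary bound. For $w\in[0,1]$ and $x\in(-1,8]$,
\begin{equation}\label{eq:elementary}
\frac1{1+wx/4}\le1-\frac{wx}{4+x}\le1-\frac w4\log(1+x).
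\end{equation}
The first inequality is convexity in $w$. For the second, the function $4x/(4+x)-\log(1+x)$ vanishes at $0$ and has derivative $x(8-x)/((4+x)^2(1+x))$, so it is nonnegative on $(-1,8]$.

\subsection{Independent sampling}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Let $\E_t$ denote expectation given the first $t-1$ transitions, which determine $q_t$. Put
\[
X_{t,j}:=1+4a_{t,j}\bigl(f_j(S_t)-q_{t,j}(S_t)\bigr),\qquad
Y_{t,j}:=1+\tfrac14w(S_t)(X_{t,j}-1).
\]
We first pass from the regret bound to conditional expectations. By \eqref{eq:elementary},
\[
\E_t[1/Y_{t,j}]\le\exp\bigl(-\tfrac14\E_t[w(S_t)\log X_{t,j}]\bigr).
\]
Hence $\E e^{Z_j}\le1$, where $Z_j:=\sum_t\bigl(\frac14\E_t[w(S_t)\log X_{t,j}]-\log Y_{t,j}\bigr)$. By convexity, $\E\exp(K^{-1}\sum_jZ_j)\le1$. So $K^{-1}\sum_jZ_j\le\log(1/\delta)$ with probability at least $1-\delta$. The regret bound gives $\sum_t\log Y_{t,j}\le\Lambda$ for every $j$, and $\Delta=H/K$. On this event, therefore,
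\begin{equation}\label{eq:sum}
\sum_{t=1}^T\E_t\Bigl[w(S_t)\,\Delta\sum_j\log X_{t,j}\Bigr]\le4H\bigl(\Lambda+\log(1/\delta)\bigr).
\end{equation}

Next we bound each summand from below. Define the functions $D_t(s):=D(p(s),q_t(s))$, $D_f(s):=D(p(s),f(s))$, and $G_t:=D_t-\gamma PD_t-D_f$. Conditioning on $S_t$ and applying Lemma~\ref{lem:step} shows that the $t$th summand in \eqref{eq:sum} is at least $\int wG_t\,d\rho$. By \eqref{eq:D}, $|G_t|\le4H/3$. With \eqref{eq:flow}, this gives
\[
\frac1H\int D_t\,d\nu-\int D_f\,dd_\nu=\int G_t\,dd_\nu\le C\int wG_t\,d\rho+\frac{4H}3\|Cw\rho-d_\nu\|_1 .
\]
Averaging over $t$ and using \eqref{eq:sum},
\[
\frac1T\sum_t\int D_t\,d\nu\le\frac{4CH^2(\Lambda+\log(1/\delta))}T+H\int D_f\,dd_\nu+\frac{4H^2}3\|Cw\rho-d_\nu\|_1 .
\]
By \eqref{eq:D}, $T^{-1}\sum_t\ell_\nu(q_t,p)^2$ is at most the right-hand side of \eqref{eq:main}. Convexity gives the same bound for the average of the $q_t$. Since $p(s)$ is nondecreasing, sorting does not increase the distance to it, by the rearrangement inequality.
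\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:laws} and~\ref{cor:values}]
Let $f$ consist of the cell averages of $g$. Cell averaging is an orthogonal projection that fixes $F_p$, so Lemma~\ref{lem:backup}(3) gives
\[
\ell_{d_\nu}(f,p)^2\le\ell_{d_\nu}(g,p)^2\le2\ell_{d_\nu}(g,\eta^\pi)^2+2\Delta H,\qquad
\ell_\nu(\hat q,\eta^\pi)^2\le2\ell_\nu(\hat q,p)^2+2\Delta H .
\]
Insert these in \eqref{eq:main}. The grid terms total $\frac{16}3\Delta H^2+2\Delta H\le8H^3/K$, which proves the inequality in Corollary~\ref{cor:laws}. The sample sizes follow from it and from $W_1^2\le H\ell^2$. For $K=1$ we have $\ell(q,p)^2=(V_q-V_p)^2/H$ and $V_p=V^\pi$, so Corollary~\ref{cor:values} is \eqref{eq:main} multiplied by $H$.
\end{proof}

\subsection{Markovian sampling}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
We first check that the implicit update is well defined. For a trial vector $y'$, let $a_j(y')$ be given by \eqref{eq:stake}. The updated prediction at $S_{t+1}$ is
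\[
\Phi(y')_j=q_{t,j}(S_{t+1})+a_j(y')\operatorname{Cov}_{h\sim\omega_{t,j}}\bigl(h(S_t),h(S_{t+1})\bigr).
\]
It lies in $[0,1]$ because the updated weights form a probability vector. The covariance is at most $1/4$ in absolute value, and $a_j$ is $1/3$-Lipschitz in the maximum norm by Lemma~\ref{lem:backup}(2). Thus $\Phi$ is a $1/12$-contraction of $[0,1]^K$, and $y_{t+1}$ is its fixed point.

For part 1, define $X_{t,j}$ as above and let $D_t:=D(p(S_t),y_t)$. Concavity gives $\log(1+x/4)\ge\frac14\log(1+x)$, so Proposition~\ref{prop:forecasters}(1) yields $\sum_t\Delta\sum_j\log X_{t,j}\le4H\log N$. The vector $y_t$ is determined by the trajectory up to $S_t$. We may therefore apply Lemma~\ref{lem:step} conditionally, with $y'=y_{t+1}$, and obtain
\[
\sum_{t=1}^T\E[D_t-\gamma D_{t+1}]\le4H\log N+\sum_{t=1}^T\E D\bigl(p(S_t),f(S_t)\bigr).
\]
The left-hand side is at least $H^{-1}\sum_{t\le T}\E D_t-\E D_{T+1}$, and $D_{T+1}\le2H/3$. Part 1 now follows from \eqref{eq:D}.

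For part 2, fix $j$ and write $g_h:=(h-p_j)^2\in[0,1]$ for $h\in\F_j$. Since $e^{-x}\le1-x/2$ on $[0,1]$, for $t>\tau$,
\[
\E\bigl[e^{-g_h(S_t)}\mid S_1,\dots,S_{t-\tau}\bigr]\le\exp\bigl(-\tfrac12(\mu(g_h)-1/T)\bigr).
\]
Let $U_h:=\sum_{\tau<t\le T}\bigl[\frac12(\mu(g_h)-1/T)-g_h(S_t)\bigr]$. The part of this sum over each residue class modulo $\tau$ has exponential moment at most one. By convexity, $\E e^{U_h/\tau}\le1$, and so $\E\max_hU_h\le\tau\log N$. As $T-\tau\ge T/2$,
\[
\frac T4\,\E\mu(g_{\hat f_j})\le\E\sum_{t=1}^Tg_{\hat f_j}(S_t)+\tau\log N+\frac12 .
\]
In the Euclidean norm over $t\le T$, the definition of $\hat f_j$ and the triangle inequality give $\|\hat f_j-p_j\|\le\|f_j-p_j\|+2\|y_{\cdot,j}-p_j\|$. The sum on the right is therefore at most $2\|f_j-p_j\|^2+8\|y_{\cdot,j}-p_j\|^2$. Multiply by $\Delta$, sum over $j$, and apply part 1 and stationarity.
\end{proof}

\section{Analysis of least-squares TD}\label{app:ls}
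For $h=\phi^\top u$, write $h'=h(S')$ and $\|h\|=\|h\|_{L^2(\mu)}$, and abbreviate $V=V^\pi$. Stationarity gives
\begin{equation}\label{eq:dirichlet}
u^\top Au=\frac{\|h\|^2}H+\frac\gamma2\,\E(h'-h)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ls}(1)]
The quantity $J$ is invariant under a change of basis, so assume $\Sigma=I$. For a unit vector $e$, put $u:=A^{-\top}e$ and $h:=\phi^\top u$. Then $u^\top Au=e^\top u\le\|h\|$, and \eqref{eq:dirichlet} gives
\[
\|h\|\le H,\qquad\gamma\,\E(h'-h)^2\le2H .
\]
Since $R\le1$ and $V\le H$,
\[
\E[\zeta^2\mid S]=\E[(R+\gamma V')^2\mid S]-V^2\le2H+\gamma\,\E[V'^2\mid S]-\gamma V^2 .
\]
Stationarity gives $\E[h^2V^2]=\E[h'^2V'^2]$. With Cauchy--Schwarz,
\[
e^\top A^{-1}\Gamma A^{-\top}e=\E[h^2\zeta^2]\le2H\|h\|^2+\gamma H^2\,\E|h^2-h'^2|
\le2H^3+2H^3\sqrt{2H}\le5H^{7/2}.
\]
Summing over an orthonormal basis proves the claim.
\end{proof}

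\begin{proof}[Proof of Theorem~\ref{thm:ls}(2)]
We first construct the process. A state consists of a mode in $\{\circ,+,-\}$, an age $k\in\{0,\dots,2L\}$, a sign $\sigma\in\{\pm1\}$, and an index $\iota\in\{1,\dots,m-3\}$. The rewards in the modes $\circ,+,-$ are $1/2,1,0$. Mode $\circ$ moves to each of $+$ and $-$ with probability $1/(2L)$, and otherwise stays. Modes $+$ and $-$ move to $\circ$ with probability $1/H$, and otherwise stay. A move from $\pm$ to $\circ$ is a \emph{renewal}: it resets the age to $0$ and redraws $(\sigma,\iota)$ uniformly. Every other step keeps $(\sigma,\iota)$ and replaces $k$ by $\min\{k+1,2L\}$. We keep only the states reachable from a renewal, and $\mu$ is the unique stationary law.

The features are the three mode indicators and
\[
\phi_i:=\sigma\,\mathbf 1\{\iota=i\}\,\frac{\min\{k,2L-k\}}L,\qquad i=1,\dots,m-3 .
\]
The mode is itself a Markov chain that determines the reward, so $p$ and $V$ depend only on the mode. Dividing all features by $\sqrt2$ gives $\|\phi\|_2\le1$ and $\|u_j\|_2^2\le6$. This scaling does not change $J$ or the solutions $q$ of \eqref{eq:ls}, so we compute without it.

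Next we bound $J$. The process is symmetric under $\sigma\mapsto-\sigma$, so the entries of $\Sigma$ and $A$ that pair a mode indicator with a feature $\phi_i$ vanish. The index changes only at a renewal, after which every $\phi_i$ is zero. Hence the entries that pair $\phi_i$ with $\phi_{i'}$, $i\ne i'$, vanish too. Thus
\[
J\ge J_0:=\sum_{i=1}^{m-3}\frac{\Sigma_{ii}\Gamma_{ii}}{A_{ii}^2}.
\]
Renewals with a given index occur at rate $\beta:=1/((L+H)(m-3))\ge1/(2Hm)$. For $k<2L$, the stationary probability of index $i$ and age $k$ is at most $\beta$. The probability of index $i$, age $k$, and mode $\circ$ is $\beta(1-1/L)^k$, which is at least $\beta/4$ for $k\le L$. Since $\sum_{k\le L}(k/L)^2\ge L/3$,
\[
\frac{\beta L}{12}\le\E\bigl[\phi_i^2\,\mathbf 1\{\text{mode}=\circ\}\bigr]\le\Sigma_{ii}\le2\beta L .
\]
The feature $\phi_i$ can change only from a state with index $i$ and age below $2L$. It changes by $1/L$ without a renewal, and by at most one at a renewal, which has probability at most $1/H$. So $\E(\phi_i'-\phi_i)^2\le2\beta L(L^{-2}+H^{-1})=4\beta L/H$, and \eqref{eq:dirichlet} gives $A_{ii}\le4\beta L/H$.

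By symmetry, $V(\circ)=H/2$. The Bellman equation then gives $|V(\pm)-H/2|=1/(2(1-\gamma^2))\ge H/4$. As $\gamma\ge3/4$, in mode $\circ$ we have $\E[\zeta^2\mid S]\ge\gamma^2H^2/(16L)\ge H^2/(32L)$. Therefore $\Gamma_{ii}\ge\beta H^2/384$, and
\begin{equation}\label{eq:J0}
J_0\ge(m-3)\,\frac{(\beta L/12)(\beta H^2/384)}{(4\beta L/H)^2}=\frac{(m-3)H^{7/2}}{73728}.
\end{equation}

It remains to treat finite $T$. Let $\hat A$ be the empirical version of $A$, and let $\bar g:=T^{-1}\sum_t\zeta_t\phi(S_t)$. For any solution of \eqref{eq:ls}, we have $V_q-V=\phi^\top e$ with $\hat Ae=\bar g$. Put $e_0:=A^{-1}\bar g$, so that
\[
\|e_0\|_\Sigma^2\ge Z:=\sum_{i=1}^{m-3}\frac{\Sigma_{ii}\,\bar g_i^2}{A_{ii}^2},\qquad\E Z=\frac{J_0}T .
\]
The summands of $\bar g_i$ are centered and bounded by $H$, and $T\ge768Hm\ge H^2/\Gamma_{ii}$. Hence
\[
\E\bar g_i^4\le\frac{3\Gamma_{ii}^2}{T^2}+\frac{H^2\Gamma_{ii}}{T^3}\le4(\E\bar g_i^2)^2 .
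\]
Minkowski's inequality gives $\E Z^2\le4(\E Z)^2$. By the Paley--Zygmund inequality, $Z\ge J_0/(2T)$ with probability at least $1/16$.

The matrix $\Sigma$ is diagonal, each mode has probability at least $1/(1+L)$, and $\Sigma_{ii}\ge1/(24Lm)$. So $\phi^\top\Sigma^{-1}\phi\le25Lm$ at every state. It follows that $E:=\Sigma^{-1/2}(\hat A-A)\Sigma^{-1/2}$ satisfies $\E\|E\|_F^2\le4(25Lm)^2/T$. By Markov's inequality, $\|E\|\le1/(2H)$ outside an event of probability at most $10^4m^2H^3/T\le1/100$. By \eqref{eq:dirichlet}, $\|\Sigma^{1/2}A^{-1}\Sigma^{1/2}\|\le H$. Since $e_0=e+A^{-1}(\hat A-A)e$, we get $\|e_0\|_\Sigma\le\frac32\|e\|_\Sigma$ outside that event. With probability at least $1/16-1/100>1/20$, therefore,
\[
\|V_q-V\|^2=\|e\|_\Sigma^2\ge\frac{2J_0}{9T}.
\]
Together with \eqref{eq:J0}, $m-3\ge m/4$, and \eqref{eq:metrics}, this proves both bounds.
\end{proof}

\section{Minimax lower bounds}\label{app:lower}

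\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
The states are $x_i$ and $z_i$ for $i\le n$, and an absorbing state $\dagger$. The reward is one at each $x_i$ and zero elsewhere. Let $\kappa^2:=\min\{1,CHn/T\}$. In the process indexed by $b\in\{0,1\}^n$, the pair $\{x_i,z_i\}$ is closed, and the chain switches between its two states with probability $\vartheta_i:=(1+b_i\kappa)/(4H)\le1/4$. Let $\nu$ be uniform on the $2n$ paired states. It is stationary, so $d_\nu=\nu$. With $\rho:=\nu/C+(1-1/C)\delta_\dagger$ and $w:=\mathbf 1\{s\ne\dagger\}$, we have $d_\nu=Cw\rho$.

The Bellman equations give
\begin{equation}\label{eq:two-state}
V^\pi(x_i)-\frac H2=\frac H2-V^\pi(z_i)=\frac{H/2}{1+2\gamma H\vartheta_i}.
\end{equation}
Flipping $b_i$ changes both values by at least $\frac H2\cdot\frac{\gamma\kappa/2}{3}\ge H\kappa/24$. A transition starts in pair $i$ with probability $1/(Cn)$. Bounding the Bernoulli Kullback--Leibler divergence by the $\chi^2$-divergence, the flip changes the law of the data by a divergence of at most $\frac T{Cn}\cdot\frac{\kappa^2}{3H}\le\frac13$. By Pinsker's inequality, the total variation distance is at most $1/2$.

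Decode $b_i$ as the bit whose values on pair $i$ are closer to $\hat V$. Under a uniform prior on $b$, this decoder errs with probability at least $1/4$. When it errs, the mean squared error on pair $i$ is at least $(H\kappa/48)^2$. Averaging over $i$ gives Bayes risk at least $H^2\kappa^2/9216$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $\vartheta:=1/\lceil H\rceil$, and let $M\ge8T^2/\vartheta$ be a multiple of $\lceil H\rceil$. The state space consists of two groups of $M$ states, with rewards one and zero, and $\mu$ is uniform. We compare two hypotheses, under both of which $\mu$ is stationary.

Under the null hypothesis, the chain switches group with probability $\vartheta$, and the successor is uniform in its group. Its value function $V_0$ is given by \eqref{eq:two-state} with $\vartheta_i=\vartheta$. Under the alternative, a uniformly random set of $\vartheta M$ states in each group is marked. A marked state moves to a uniform marked state of the other group, and an unmarked state moves to a uniform unmarked state of its own group. Let $V_1$ equal $H$ on the first group and $0$ on the second, and let $\mathcal V:=\{V_0,V_1\}$. Under the alternative, $V^\pi=V_1$ on unmarked states, so $\|V^\pi-V_1\|^2\le\vartheta H^2\le H$. Also $|V_1-V_0|\ge H/6$ everywhere, because $2\gamma H\vartheta\ge1/2$.

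The $T$ observed pairs of group labels have the same law under both hypotheses. Given the groups and marks, the $2T$ observed states are independent and uniform on sets of size at least $\vartheta M$. Drawing them without replacement changes each data law by at most $2T^2/(\vartheta M)\le1/4$ in total variation. After this change, and after averaging over the marking, the two laws coincide: given the group labels, the states are distinct and their law is invariant under permutations within each group. The original laws are therefore within $1/2$ in total variation.

Consequently, either $\|\hat V-V_0\|\ge H/12$ with probability at least $1/4$ under the null, or $\|\hat V-V_0\|<H/12$ with probability at least $1/4$ under some marking. In the second case, $\|\hat V-V^\pi\|\ge H/6-H/12-\sqrt H\ge H/24$, since $H\ge576$.
\end{proof}

\section{Related work}\label{app:related}
The forecasters are built from known online-learning tools. The multiplicative rule in \eqref{eq:mixture} is the Prod or Soft-Bayes update \citep{cesa2007,orseau2017}, and its treatment of $\W$ is the specialist construction of \citet{freund1997}. For $\W=\{1\}$, it is a damped form of Jeffrey's rule for uncertain evidence \citep{jeffrey1965}, with the bootstrapped target as the evidence. Predicting so that no bettor can profit is the principle of defensive forecasting \citep{vovk2005}. The rule \eqref{eq:newton} is the online Newton step of \citet{hazan2007}, with clipping handled in the spirit of \citet{cutkosky2018}.

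Telescoping a regret bound along a trajectory goes back to the analysis of linear TD by \citet{schapire1996}. Reweighting off-policy updates to restore the on-policy contraction is the idea behind emphatic TD \citep{sutton2016}. The first lower bound adapts the two-state instances of \citet{azar2013} and \citet{kaya2026}. The second is a finite-class version of the aliasing arguments by which \citet{mou2023} and \citet{amortila2023} bound the approximation factor for linear classes. The steps we believe to be new are Lemma~\ref{lem:step}, the resulting reduction from policy evaluation to \eqref{eq:regret}, and the separation in Theorem~\ref{thm:ls}.

\end{document}
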